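# When a Heterogeneous Source Stops Helping: Cube-Root and Logarithmic Label Thresholds for Open-Set Adaptation with Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-set heterogeneous domain adaptation (OSHeDA) uses a labeled source domain to classify target data that lie in another feature space and contain unknown classes. Existing learning bounds say what an adaptation method should minimize. However, they do not say how much the source can add to the target data. We study this question for a categorical target feature and methods that are invariant to renaming its values. The number of classes is fixed, and the share of known classes is fixed and given. Suppose there are $n$ labeled and $N\ge n$ unlabeled target examples, and at most $D$ classes share any feature value. We prove that the minimax advantage of having a source is $\min\{1,N/n^3\}^{1/(2D+2)}$, up to a factor polylogarithmic in $n^3/N$. It therefore vanishes exactly when $n\gg N^{1/3}$. We then judge methods by their worst case over the distribution of the unknown class. If that class has any fixed share strictly between $0$ and $1/2$, the threshold drops from $N^{1/3}$ to $\log N$. Both upper bounds are attained by explicit source-free learners and are independent of the number of feature values.

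## 1 Introduction

Domain adaptation (DA) compensates for a shortage of target labels with data from a related source. In many applications the two domains describe their inputs differently, as when one medical coding system replaces another. The target may also contain classes that were never labeled. Pham et al. (2024) call this scenario OSHeDA. They bound the target error by a source error, an open-set difference, and distances between learned representations, and they design an algorithm, RL-OSHeDA, around these terms.

One can ask how far better bounds or algorithms could go. In OSHeDA the target encoder is trained from scratch, and no correspondence between the feature spaces is supplied. Any correspondence must be inferred from the target data, which could also be used to learn the classifier directly. The room for transfer is thus the gap between the best use of the source and a good learner that ignores it.

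We determine when this gap vanishes for a target feature that is a symbol from a finite alphabet of any size. A source can help here through frequencies: it may reveal that symbols of a certain frequency belong to a certain class, and unlabeled data measure frequencies. Our contributions, for methods invariant to renaming target symbols, are as follows:

- We give one source-free learner that, on every target distribution, nearly matches every such method with every source once $n\gg N^{1/3}$. A lower bound matches the threshold up to constants and the rate up to logarithms.
- We show that the rate depends on how many classes overlap. With unrestricted overlap, the unknown class costs as much in the exponent as one more known class.
- We show that for guarantees valid against every unknown class of a fixed share in $(0,1/2)$, the threshold is $n\asymp\log N$. Any such share, however small, therefore shrinks exponentially the range of label budgets in which a source can improve the guarantee by a constant.

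## 2 Related Works

We review the three lines of work closest to ours.

**Heterogeneous and Open-Set DA.** Error bounds are known for open-set DA (Fang et al. 2020), semi-supervised heterogeneous DA (Fang et al. 2022), and OSHeDA (Pham et al. 2024). Yao et al. (2025) found experimentally that heterogeneous DA methods perform comparably when the source is replaced by noise. We compare optimal methods with and without a source. Our model does not cover the continuous features in their experiments.

**Competitive Learning on Large Alphabets.** Acharya et al. (2013) construct a supervised classifier that uniformly approaches the error of the best classifier invariant to renaming symbols. This is the closest earlier result. Orlitsky and Suresh (2015) and Han et al. (2025) study the corresponding benchmark for distribution estimation. Cube roots arise in this literature from counting distinguishable frequencies (see also Acharya, Das, and Orlitsky 2012), and our first lower bound uses frequency grids of that kind. These works have neither an additional unlabeled sample nor an unknown class. We show that unlabeled data can make uniform competitiveness impossible, locate the transition, and show how an unknown class moves it.

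**Compound Decisions.** Comparing invariant rules with rules that treat each coordinate separately goes back to Hannan and Robbins (1955); see also Greenshtein and Ritov (2009) and Liang and Han (2025). Like Han et al. (2025), we use the best separate rule as an intermediary. Our comparison uses the blanket and clone arguments from shuffle privacy (Balle et al. 2019; Feldman, McMillan, and Talwar 2021). Our estimates use the Poisson identity of Good (1953) and Robbins (1956), smoothed by an iterated form of Tukey's (1977) twicing.

## 3 Problem Formulation

**Notations.** The target feature space is $[k]=\{1,\dots,k\}$. The known labels are $1,\dots,K$ with $K\ge2$, and label $0$ means unknown. Let $S$ be a distribution on $[k]\times[K]$, let $Q$ be a distribution on $[k]$, and let $\lambda\in(0,1]$. The target distribution $P=P_{S,Q}$ has masses
$$p_{xy}=\lambda S(x,y)\quad(y\ge1),\qquad p_{x0}=(1-\lambda)Q(x),$$
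and marginal $q_x=\sum_y p_{xy}$. We write $P\in\mathcal P_D$ if every symbol has positive mass under at most $D$ labels, counting $0$. Thus $D=1$ means that labels are deterministic, and $D=K+1$ imposes no restriction.

**OSHeDA Setup.** A learner knows $K$ and $\lambda$. It receives $n$ labeled examples from $S$ and $N\ge n$ unlabeled examples from $q$, all independent. It outputs a possibly random classifier $[k]\to\{0,\dots,K\}$. The expected 0-1 error of a learner $A$ on $P$ is $R(A,P)$.

**Symmetric learners.** A learner is *symmetric* if renaming the training symbols by a permutation $\pi$ changes its output $h$ into $h\circ\pi^{-1}$, in distribution. This expresses the absence of a given correspondence between the feature spaces. Any learner can be made symmetric by a random renaming, without increasing its worst error over renamings of $P$. RL-OSHeDA with $\lambda$ given is symmetric on one-hot target inputs when its first target layer has i.i.d. initial weights.

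Source data independent of the target samples can be viewed as internal randomness of a learner. Hence every symmetric transfer method, with any source of any size, has error at least
$$R^*(P)=\inf_{B\text{ symmetric}}R(B,P).$$
The infimum allows $B$ to be tailored to $P$.

**Value of the source.** We study two quantities:
$$V_D(n,N)=\sup_k\,\inf_A\,\sup_{P\in\mathcal P_D}\big[R(A,P)-R^*(P)\big],$$
$$V^{\rm wc}(n,N)=\sup_k\,\inf_A\,\sup_S\Big[\sup_Q R(A,P_{S,Q})-\inf_{B\text{ symmetric}}\sup_Q R(B,P_{S,Q})\Big].$$
In both, $A$ is chosen before the distribution and has no source. The first compares errors on each target. The second compares guarantees that must hold for every unknown class. When $\lambda=1$, we have $V^{\rm wc}=V_K$.

## 4 Theoretical Analysis

Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $K$ and $\lambda$. The learners are defined in Section 5, and all proofs are in Appendix A.

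### 4.1 Value of the source (fixed unknown class)

**Theorem 1.** *Let $1\le D\le K+1$, with $D\le K$ if $\lambda=1$. Let $N\ge n\ge n_0$ and $\rho=\min\{1,N/n^3\}$. Then*
$$c\,\rho^{\frac1{2D+2}}\ \le\ V_D(n,N)\ \le\ C\,\rho^{\frac1{2D+2}}\log^C(e/\rho).$$
*Learner 1 attains the upper bound without knowing $D$. The lower bound holds against a symmetric method whose only information about the instance is a renamed copy of the distribution $S$.*

**Remark 1.** The logarithm depends only on $\rho$. Hence, as $n\to\infty$, we have $V_D\to0$ if and only if $n/N^{1/3}\to\infty$. With deterministic labels and $N\le n^3$, the rate is $N^{1/4}/n^{3/4}$ up to logarithms. With unrestricted overlap, the exponent is $1/(2K+2)$ for a closed set and $1/(2K+4)$ for an open set.

**Remark 2.** Consider any valid upper bound on the target 0-1 error, such as Theorem 1 of Pham et al. (2024), evaluated at the output of a symmetric method. Its expectation can fall below the error of Learner 1 by at most the right-hand side above. No sharper divergence or better pseudo-labeling rule can change this. In the other direction, our hard instances have sources that can be aligned with zero domain distance.

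### 4.2 Value of the source (worst-case unknown class)

The source contains no examples of the unknown class, so it is natural to require a guarantee for every $Q$.

**Theorem 2.** *Let $N\ge n$.*

*(i) Let $0<\lambda<1$. For every $S$ and $Q$ there is a $Q'$ such that*
$$R(\text{Learner 2},P_{S,Q})\le R^*(P_{S,Q'})+C\Big(\frac{\log(eN/n)}{n}\Big)^{\frac1{3K+13}}.$$
*In particular, $V^{\rm wc}(n,N)$ is at most the last term.*

*(ii) Let $1/2<\lambda<1$ and $\alpha>0$. There are $c,n_0>0$, depending also on $\alpha$, such that $V^{\rm wc}(n,N)\ge c$ whenever $n_0\le n\le\alpha\log N$.*

**Remark 3.** As $n\to\infty$, the two theorems give the following picture.

| Share of known classes | $V^{\rm wc}\to0$ if and only if |
|---|---|
| $\lambda=1$ | $n/N^{1/3}\to\infty$ |
| $1/2<\lambda<1$ | $n/\log N\to\infty$ |

The unknown class can spend a little mass to round frequencies up to a geometric grid, which leaves only logarithmically many levels. We do not claim that the exponent in (i) is sharp.

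For $\lambda\le1/2$, a source cannot improve the guarantee at all. Always predicting $0$ has error $\lambda$, and no classifier does better when $Q$ is the marginal of $S$.

## 5 Methodology

### 5.1 Count vectors

Both learners use Poisson numbers of labeled and unlabeled examples, with means $n'\le N'$ slightly below $n$ and $N$. If they run out of examples, they predict $0$. Put
$$\nu=n'/\lambda,\qquad M=N'/\nu,\qquad a_{xy}=\nu p_{xy},\qquad t_x=\nu q_x.$$
Let $O_{x0}$ be the unlabeled count of $x$, and let $O_{xy}$ be its count with label $y\ge1$. All counts are independent Poisson variables, and the vector $O_x$ has mean $\mu_x=(Mt_x,a_{x1},\dots,a_{xK})$. Define
$$\hat a_y(o)=o_y\quad(y\ge1),\qquad \hat a_0(o)=\frac{o_0}{M}-\sum_{y\ge1}o_y,\qquad \tau(o)=\frac{o_0}{M}+\sum_{y\ge1}o_y.$$
Then $\hat a_y(\mu_x)=a_{xy}$ and $t_x\le\tau(\mu_x)\le2t_x$. The subtraction in $\hat a_0$ is the positive-unlabeled identity behind the open-set difference (Kiryo et al. 2017; Fang et al. 2020).

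### 5.2 Learner 1: smoothing across similar counts

Let $L=\lceil\log(1/\rho)\rceil$, $n'=(\sqrt n-\sqrt L)^2$, and $N'=(\sqrt N-\sqrt L)^2$. This learner is needed only when $\rho$ is small.

**Boxes.** Split the integers in $[0,4L^2)$ into singletons. For $i\ge1$, split those in $[4^iL^2,4^{i+1}L^2)$ into intervals of length $2^i$. A *box* $b$ is a product of $K+1$ such intervals, with lengths $h_0,\dots,h_K$ and lowest corner $o^b$. Let $y_b$ maximize $\hat a_y(o^b)$. The candidate labels of $b$ are
$$Y_b=\Big\{y:\ \hat a_{y_b}(o^b)-\hat a_y(o^b)\le L^2\big(\sqrt{\tau(o^b)}+1\big)\Big\}.$$

**Kernels.** Let $\psi_h$ be the law of $U_1-U_2+U_3-U_4$, where the $U_i$ are independent and uniform on $\{0,\dots,h-1\}$. With $\delta_s$ the unit mass at $s$, put
$$\kappa_h=\delta_0-(\delta_0-\psi_h)^{*L},\qquad \kappa_b(v)=\prod_j\kappa_{h_j}(v_j).$$
For $o\in b$ and $y\in Y_b$, write $\hat a_y(v)-\hat a_{y_b}(v)=\sum_jc_jv_j$. With $e_j$ the $j$th unit vector, define
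$$\xi_x(o,y)=\sum_j c_j\,O_{xj}\,\kappa_b(o-O_x+e_j).$$

**Prediction.** Assign the symbols to two folds by independent fair coins. If $O_x=o\in b$, predict the label $y\in Y_b$ that maximizes the sum of $\xi_{x'}(o,y)$ over symbols $x'$ in the other fold.

### 5.3 Learner 2: pooling on a logarithmic scale

Let $\delta=(\log(eN/n)/n)^{1/(3K+13)}$ and $\gamma=\delta^6$. This learner is needed only when $\delta$ is small. Take $n'=(1-2\gamma)n$ and $N'=(1-2\gamma)N$. From the remaining examples, form independent holdout counts $\bar O_x$ with means $\gamma\mu_x$.

For an integer $s$, let $\hat s=s$ if $s\le2\delta^{-5}$. Otherwise let $\hat s$ be the least power of $e^{\delta^2}$ that is at least $s$. Let $Z_x$ be $O_x$ with its unlabeled count rounded in this way. Call $x$ *small* if $\tau(O_x)\le\delta^{-3}$.

- If $x$ is not small, predict a maximizer of $\hat a_y(O_x)$.
- Pool the small symbols by their value of $Z_x$. On each pool, predict a maximizer of $\sum_{x\in\text{pool}}\hat a_y(\bar O_x)$.

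## 6 Conclusion

For categorical target features and symmetric methods, we identified the label budgets at which a heterogeneous source stops helping. The threshold is $N^{1/3}$ on individual targets and $\log N$ against a worst-case minority unknown class. Beyond these thresholds, a nonvanishing gain requires structure outside our model, such as a geometry on the features or a partial dictionary between domains. The logarithmic factor in Theorem 1 and the exact rate in Theorem 2 remain open.

## References

Acharya, J.; Das, H.; and Orlitsky, A. 2012. Tight bounds on profile redundancy and distinguishability. *NeurIPS*.

Acharya, J.; Jafarpour, A.; Orlitsky, A.; and Suresh, A. T. 2013. Optimal probability estimation with applications to prediction and classification. *COLT*, 764–796.

Balle, B.; Bell, J.; Gascón, A.; and Nissim, K. 2019. The privacy blanket of the shuffle model. *CRYPTO*.

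Fang, Z.; Lu, J.; Liu, F.; Xuan, J.; and Zhang, G. 2020. Open set domain adaptation: Theoretical bound and algorithm. *IEEE TNNLS*, 32(10).

Fang, Z.; Lu, J.; Liu, F.; and Zhang, G. 2022. Semi-supervised heterogeneous domain adaptation: Theory and algorithms. *IEEE TPAMI*, 45(1).

Feldman, V.; McMillan, A.; and Talwar, K. 2021. Hiding among the clones. *FOCS*.

Good, I. J. 1953. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40.

Greenshtein, E.; and Ritov, Y. 2009. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57.

Han, Y.; Niles-Weed, J.; Shen, Y.; and Wu, Y. 2025. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

Hannan, J. F.; and Robbins, H. 1955. Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics*, 26.

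Kiryo, R.; Niu, G.; du Plessis, M. C.; and Sugiyama, M. 2017. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*.

Liang, Y.; and Han, Y. 2025. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Orlitsky, A.; and Suresh, A. T. 2015. Competitive distribution estimation: Why is Good-Turing good. *NeurIPS*.

Pham, T.-H.; Wang, Y.; Yin, C.; Zhang, X.; and Zhang, P. 2024. Open-set heterogeneous domain adaptation: Theoretical analysis and algorithm. arXiv:2412.13036.

Robbins, H. 1956. An empirical Bayes approach to statistics. *Third Berkeley Symposium*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Tukey, J. W. 1977. *Exploratory Data Analysis*. Addison-Wesley.

Yao, Y.; Zhang, X.; Zhang, Y.; Jin, J.; and Yang, Q. 2025. Noise may contain transferable knowledge: Understanding semi-supervised heterogeneous domain adaptation from an empirical perspective. arXiv:2502.13573.

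## A Proofs

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending on $K$ and $\lambda$, and $\tilde O(\cdot)$ also hides a factor $L^C$. Define the *loss*
$$\ell_x(y)=\max_{y'}a_{xy'}-a_{xy}\in[0,t_x].$$
The error of a classifier $h$ is the Bayes error plus $\nu^{-1}\sum_x\ell_x(h(x))$. We use throughout that $\sum_xt_x=\nu\asymp n$ and $\lambda\le M\asymp N/n$.

### A.1 Additional Lemmas

These lemmas use the parameters of Learner 1. We assume that $\rho$ is below a small constant. Since $\rho\ge n^{-2}$, both $L$ and $n/L$ are then large.

For $X\sim{\rm Poi}(\mu)$, the Chernoff bound and the inequality $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$ give
$$\Pr\big(|\sqrt X-\sqrt\mu|\ge r\big)\le2e^{-r^2}.\tag{1}$$
So Learner 1 runs out of examples with probability $O(e^{-L})$.

We give its competitor Poisson samples with mean sizes $(\sqrt n+\sqrt L)^2$ and $(\sqrt N+\sqrt L)^2$. Random subsampling simulates any symmetric learner from these counts. It preserves symmetry and fails with probability $O(e^{-L})$. Write $O_x^+$ and $\mu_x^+$ for these counts and their means, and $f_x,f_x^+$ for the laws of $O_x,O_x^+$.

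Let $d(o,o')=\max_j|\sqrt{o_j}-\sqrt{o'_j}|$. The Hellinger bound ${\rm TV}({\rm Poi}(\mu),{\rm Poi}(\mu'))\le|\sqrt\mu-\sqrt{\mu'}|$ and the definitions give
$$d(\mu_x,\mu_x^+)\le2\sqrt L,\qquad \|f_x-f_x^+\|_1\lesssim\sqrt{Lt_x/\nu}.\tag{2}$$
If $d(o,o')\le r$, then $|o_j-o_j'|\le r(2\sqrt{o_j}+r)$. Also, $\sqrt{\tau(o)}$ is a weighted Euclidean norm of $(\sqrt{o_j})_j$. Hence
$$|\hat a_y(o)-\hat a_y(o')|\lesssim r\big(\sqrt{\tau(o)}+r\big),\qquad \big|\sqrt{\tau(o)}-\sqrt{\tau(o')}\big|\lesssim r.\tag{3}$$
The length $h(s)$ of the interval containing $s$ satisfies
$$h(s)\ge\frac{\sqrt s}{2L},\qquad\text{and}\qquad h(s)\le\frac{\sqrt s}{L}\ \text{ whenever }h(s)\ge2.\tag{4}$$
Thus boxes have $d$-diameter at most $1$, and a $d$-ball of radius $\tilde O(1)$ contains $\tilde O(1)$ corners $o^b$.

Write $x\sim b$ if $d(\mu_x,o^b)\le2\sqrt L$. By (1), the box $b$ containing $O_x$ satisfies $x\sim b$ except with probability $O(e^{-L})$.

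**Lemma 1.** *Let $x\sim b$, and put $w_x=CL^3\sqrt{t_x}$ for a large enough $C$.*

*(a) Each of $f_x$ and $f_x^+$ varies by a factor of at most $2$ on $b$.*

*(b) If $y\notin Y_b$, then $\ell_x(y)>\ell_x(y_b)$. If $y\in Y_b$, then $\ell_x(y)\le w_x$.*

**Proof of Lemma 1.** (a) Every point of $b$ is within distance $5\sqrt L$ of both $\mu_x$ and $\mu_x^+$. Suppose $s$ and $s+1$ lie in one side of $b$, of length $h\ge2$. The ratio of their Poisson masses is $\mu/(s+1)$, where $\mu$ is the mean of that coordinate. Since $\sqrt{s+1}\ge Lh$, the logarithm of this ratio is $O(1/(h\sqrt L))$. Summing over at most $h$ steps in each coordinate gives $O(1/\sqrt L)\le\log2$.

(b) By (3), every $\hat a_y(o^b)$ is within $\frac12L^2(\sqrt{\tau(o^b)}+1)$ of $a_{xy}$. This proves the first claim. For $y\in Y_b$ it gives
$$\ell_x(y)\le2L^2\big(\sqrt{\tau(o^b)}+1\big)\lesssim L^3(\sqrt{t_x}+1),$$
which suffices if $t_x\ge1$. Otherwise use $\ell_x(y)\le t_x\le\sqrt{t_x}$. ∎

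Fix $T\ge1$. Let $\mathcal C$ be the set of boxes $b$ such that $|Y_b|\ge2$ and $x\sim b$ for some $x$ with $t_x\le T$.

**Lemma 2.** *If $P\in\mathcal P_D$, then $|\mathcal C|=\tilde O(\sqrt M\,T^{(D-1)/2})$.*

**Proof of Lemma 2.** Consider the symbols $x$ that witness membership of some box in $\mathcal C$. By Lemma 1(b), the two largest entries $a_{xy}\ge a_{xy'}$ of such a symbol differ by at most $w_x$. It suffices to cover the corresponding means by the claimed number of $d$-balls of radius $\tilde O(1)$.

If $D=1$, then $t_x\le w_x$, so $t_x=\tilde O(1)$. Hence $\sqrt{\mu_{x0}}=\tilde O(\sqrt M)$, the other coordinates are $\tilde O(1)$, and the claim follows.

If $D\ge2$, choose a set of $D$ labels containing $y$, $y'$, and the support of $(a_{xz})_z$. Group the symbols by this set, by $(y,y')$, by $\lfloor\sqrt{Mt_x}\rfloor$, and by $\lfloor\sqrt{a_{xz}}\rfloor$ for the other $D-2$ labels $z$ in the set. There are $O(\sqrt{MT}\,T^{(D-2)/2})$ groups.

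Fix a group, and let $t$ be one of its values of $t_x$. Within the group, $t_x$ and the entries $a_{xz}$ vary by $O(\sqrt t+1)$, and therefore so does $a_{xy}+a_{xy'}$. The difference $a_{xy}-a_{xy'}$ is at most $w_x$, so $a_{xy}$ varies by $\tilde O(\sqrt t+1)$. Since $a_{xy}\ge t_x/(K+1)$, it follows that $\sqrt{a_{xy}}$ varies by $\tilde O(1)$ and that $\sqrt{a_{xy}}-\sqrt{a_{xy'}}=\tilde O(1)$. The means in the group thus have $d$-diameter $\tilde O(1)$. ∎

**Lemma 3.** *The kernel $\kappa_h$ is supported on $|s|\le2L(h-1)$ and satisfies*
$$|\kappa_h(s)|\le\min\{1,CL/h\},\qquad |\kappa_h(s+1)-\kappa_h(s)|\lesssim L/h^2.$$
*Moreover, for every $x$,*
$$\sum_b\sum_{o\in b}\big|(\kappa_b*f_x)(o)-f_x(o)\big|\lesssim e^{-L}.$$

**Proof of Lemma 3.** The support claim is immediate. On $[-\pi,\pi]$, the Fourier transforms satisfy
$$0\le\hat\psi_h(\omega)\le\min\{1,(\pi/(h\omega))^4\},\qquad 0\le\hat\kappa_h=1-(1-\hat\psi_h)^L\le\min\{1,L\hat\psi_h\}.$$
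Since $\int\hat\psi_h\lesssim1/h$ and $\int|\omega|\hat\psi_h\lesssim1/h^2$, Fourier inversion gives both pointwise bounds.

Let $\pi_\mu$ be the Poisson mass function and let $\nabla=\delta_0-\delta_1$. Then $\partial_\mu\pi_\mu=-\nabla*\pi_\mu$. For $\mu>0$, differentiate the identity
$$\sum_s\frac{\pi_{\mu+u}(s)\,\pi_{\mu+v}(s)}{\pi_\mu(s)}=e^{uv/\mu}$$
$L$ times in each of $u$ and $v$ at zero. Cauchy–Schwarz then gives $\|\nabla^{*L}*\pi_\mu\|_1\le\sqrt{L!/\mu^L}$. By telescoping, $\delta_0-\psi_h$ is the convolution of $\nabla$ with a sequence of $\ell^1$ norm at most $2h$. Therefore
$$\|\kappa_h*\pi_\mu-\pi_\mu\|_1\le\big(2h\sqrt{L/\mu}\big)^L.\tag{5}$$

Now consider $\sum_{s\ge0}|(\kappa_{h(s)}*\pi_\mu)(s)-\pi_\mu(s)|$. Terms with $h(s)=1$ vanish because $\kappa_1=\delta_0$. The remaining terms have $s\ge4L^2$ and fall into two ranges.

- If $s\le4\mu$, then $h(s)$ is a power of two at most $2\sqrt\mu/L$. Summing (5) over these powers gives at most $2(4/\sqrt L)^L\le e^{-L}$.
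- If $s>4\mu$, the kernel has radius at most $2\sqrt s\le s/2$. The term is at most $2\Pr({\rm Poi}(\mu)\ge s/2)\lesssim e^{-cs}$ by (1). These terms sum to $O(e^{-L})$.

This proves the last claim in one dimension. Both functions of $o$ in the lemma are products over coordinates, so their $\ell^1$ distance is at most $(1+Ce^{-L})^{K+1}-1\lesssim e^{-L}$. ∎

**Lemma 4.** *Take $m\ge2$ independent variables on a finite set $b$, each with mass function between $1/(2|b|)$ and $2/|b|$. The laws of the multisets obtained by deleting the $i$th variable and by deleting the $j$th are within total variation distance $2/\sqrt m$.*

**Proof of Lemma 4.** Each of the other $m-2$ variables is an equal mixture of a uniform draw and some other draw. Condition on which of them are uniform, say $r$ in number, and on the values of the rest. It remains to compare $r$ uniform draws together with one draw from $g$, for two choices of $g$.

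In random order, these $r+1$ draws have density $\frac1{r+1}\sum_l|b|g(v_l)$ with respect to the uniform law on $b^{r+1}$. Under that law, the difference of the two densities is an average of independent centered variables bounded by $3/2$. The conditional distance is thus at most $3/(4\sqrt{r+1})$. Since $r\sim{\rm Bin}(m-2,\frac12)$, we have $\mathbb E\frac1{r+1}\le\frac2{m-1}$. Jensen's inequality completes the proof. ∎

For $o\in b$ and $y\in Y_b$, define
$$G(o,y)=\sum_{x\sim b}f_x(o)\ell_x(y),\qquad G^*=\sum_{b\in\mathcal C}\sum_{o\in b}\min_{y\in Y_b}G(o,y),\qquad W_b=\sum_{x\sim b}w_x^2f_x(b).$$
Define $G^+$ and $W_b^+$ in the same way from $f_x^+$. Both $\sum_bW_b$ and $\sum_bW_b^+$ are at most $\sum_xw_x^2=\tilde O(\nu)$.

**Lemma 5.** *Every symmetric learner using the counts $O^+$ has expected total loss at least $G^*-\tilde O\big(\sqrt{(|\mathcal C|+1)\nu}\big)$.*

**Proof of Lemma 5.** By symmetry, the learner predicts $y$ at $x$ with probability $\phi(y\mid O_x^+,H_{-x})$. Here $H_{-x}$ is the multiset of the other count vectors, and $\phi$ does not depend on $x$.

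We count only the losses of the disjoint random sets $X_b=\{x\sim b:O_x^+\in b\}$ for $b\in\mathcal C$. By Lemma 1(b), replacing predictions outside $Y_b$ by $y_b$ does not increase these losses. So we may assume that $\phi(\cdot\mid o,\cdot)$ is supported on $Y_b$ for $o\in b$.

Fix $b$, and condition on $X_b$ and on the counts of all symbols outside it. The counts of the $m=|X_b|$ symbols inside are independent, with laws $g_x=f_x^+(\cdot\mid b)$. By Lemma 1(a), these laws meet the condition of Lemma 4.

Fix $x^*\in X_b$, if this set is nonempty. Since $H_{-x}$ is independent of $O_x^+$, replacing its law by that of $H_{-x^*}$ changes the expected loss at $x$ by at most $2w_x/\sqrt m$. After this replacement, all symbols in $X_b$ use the same randomized function of their own count vector. By Cauchy–Schwarz, the conditional loss is therefore at least
$$\sum_{o\in b}\min_{y\in Y_b}\sum_{x\in X_b}g_x(o)\ell_x(y)-2\Big(\sum_{x\in X_b}w_x^2\Big)^{1/2}.$$

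Now remove the conditioning. Symbols belong to $X_b$ independently, so the inner sum has mean $G^+(o,y)$ and variance at most $4W_b^+/|b|^2$. The expected loss on $X_b$ is thus at least
$$\sum_{o\in b}\min_{y\in Y_b}G^+(o,y)-O\big(\sqrt{W_b^+}\big).$$
The last terms sum over $\mathcal C$ to $\tilde O(\sqrt{|\mathcal C|\nu})$. Finally, replacing $G^+$ by $G$ costs at most $\sum_xw_x\|f_x-f_x^+\|_1=\tilde O(\sqrt\nu)$, by (2). ∎

**Lemma 6.** *Given the counts $O$, Learner 1 has expected total loss at most*
$$G^*+\tilde O\big(\sqrt{|\mathcal C|\nu}+\nu/\sqrt T\big)+O(\nu e^{-L}),$$
*where the expectation is over the counts and the folds.*

**Proof of Lemma 6.** We first bound the bias and variance of the scores.

*Bias.* The Poisson identity $\mathbb E[O_{xj}\varphi(O_x-e_j)]=\mu_{xj}\mathbb E\varphi(O_x)$ gives
$$\mathbb E\xi_x(o,y)=(a_{xy}-a_{xy_b})(\kappa_b*f_x)(o).$$
Hence $\sum_x\mathbb E\xi_x(o,y)$ differs from $G(o,y_b)-G(o,y)$ by at most
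$$\beta(o)=\sum_xt_x\Big(|(\kappa_b*f_x)(o)-f_x(o)|+f_x(o)\mathbf 1\{x\not\sim b\}\Big).$$
By Lemma 3 and (1), $\sum_o\beta(o)\lesssim\nu e^{-L}$.

*Variance.* Write
$$\xi_x(o,y)=\Big(\sum_jc_jO_{xj}\Big)\kappa_b(o-O_x)+\sum_jc_jO_{xj}\big[\kappa_b(o-O_x+e_j)-\kappa_b(o-O_x)\big].$$
By Lemma 3 and (4), this vanishes unless $|O_{xj}-o_j|\le2\sqrt{o_j}+1$ for all $j$. That event implies $d(O_x,o^b)\le4$.

On this event, (3) and $y\in Y_b$ give $|\sum_jc_jO_{xj}|\lesssim L^2(\sqrt{\tau(O_x)}+1)$. The same sum is at most $2\tau(O_x)$ in absolute value, because $|c_0|\le1/M$ and $|c_j|\le2$ for $j\ge1$. It is therefore $O(L^2\sqrt{\tau(O_x)})$. Also, (4) gives $\sqrt{O_{xj}}\lesssim Lh_j$, so $|c_j|O_{xj}/h_j\lesssim L\sqrt{\tau(O_x)}$. Lemma 3 now yields
$$\sum_x\mathbb E\,\xi_x(o,y)^2=\tilde O\Big(\frac{U_b}{|b|^2}\Big),\qquad U_b=\sum_x\mathbb E\big[\tau(O_x)\mathbf 1\{d(O_x,o^b)\le4\}\big].$$
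Each point is within distance $4$ of $\tilde O(1)$ corners, so $\sum_bU_b=\tilde O(\nu)$.

*Loss in $\mathcal C$.* Let $I$ be one fold, and let $G_I$ be the sum $G$ restricted to $I$. Let $\hat y(o)$ maximize the score $\sum_{x\notin I}\xi_x(o,y)$. Given the folds, $\hat y(o)$ is independent of the counts in $I$. So the symbols $x\in I$ with $x\sim b$ and $O_x=o$ have expected total loss $\mathbb EG_I(o,\hat y(o))$.

By Lemma 1(a), $\mathbb E|G_I(o,y)-\frac12G(o,y)|\le\sqrt{W_b}/|b|$. The score is a sum of independent terms, one for each symbol and its coin. It has variance $\tilde O(U_b/|b|^2)$ and mean within $\beta(o)$ of $\frac12[G(o,y_b)-G(o,y)]$. There are at most $K+1$ labels, so
$$\mathbb EG_I(o,\hat y(o))\le\frac12\min_{y\in Y_b}G(o,y)+2\beta(o)+\tilde O\Big(\frac{\sqrt{U_b}+\sqrt{W_b}}{|b|}\Big).$$
Summing over both folds, $o\in b$, and $b\in\mathcal C$ gives $G^*+\tilde O(\sqrt{|\mathcal C|\nu})+O(\nu e^{-L})$.

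*Remaining loss.* The events $O_x\in b$ with $x\not\sim b$ contribute $O(\nu e^{-L})$. Suppose instead that $O_x\in b\notin\mathcal C$ and $x\sim b$. If $|Y_b|=1$, the loss is zero by Lemma 1(b). Otherwise $t_x>T$, and these losses total at most $\sum_{t_x>T}w_x=\tilde O(\nu/\sqrt T)$. ∎

### A.2 Proofs of the main theorems

**Proof of Theorem 1 (upper bound).** The claim is trivial unless $\rho$ is below a small constant. In that case $\sqrt M/\nu\asymp\sqrt\rho$ and $e^{-L}\le\rho$. Lemmas 2, 5, and 6 give
$$R(\text{Learner 1},P)-R^*(P)\le\tilde O\Big(\rho^{1/4}T^{(D-1)/4}+T^{-1/2}\Big)+O(\rho).$$
Take $T=\rho^{-1/(D+1)}$. This parameter appears only in the analysis. ∎

**Proof of Theorem 1 (lower bound).** We construct a random target $P_\sigma\in\mathcal P_D$ and a symmetric learner $B_\sigma$. We then bound $\mathbb E_\sigma[R(A,P_\sigma)-R(B_\sigma,P_\sigma)]$ from below for every $A$.

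Each construction has *ordinary* symbols, which use at most half of the known mass and at most half of the unknown mass. The remaining known mass goes to one filler symbol with label $1$. Any remaining unknown mass goes to a second filler.

Fillers have mass at least a constant $c_1$, while ordinary symbols will have mass $O(n^{-1/3})$. Let $\hat q_x$ be the unlabeled frequency of $x$. If $\hat q_x\ge c_1/2$, the learner $B_\sigma$ predicts $1$ when $x$ occurs in the labeled sample and $0$ otherwise. By Chebyshev's inequality, mistakes on fillers and ordinary symbols mistaken for fillers cost $O(1/n)$ in total. We now describe $B_\sigma$ when $\hat q_x<c_1/2$.

*Case $D=1$.* Put
$$u=\frac{\lambda}{4n},\qquad J=\min\big\{n,\lceil\sqrt{Nu}/4\rceil\big\},\qquad m=\lfloor n/J\rfloor.$$
Level $i\in[J]$ has $m$ symbols, each of mass $u+4(i-1)\sqrt{u/N}\in[u,2u]$. Their total mass is between $\lambda/8$ and $\lambda/2$. Give each symbol an independent uniform label $\sigma_x\in\{1,2\}$. Which symbols appear in the two samples is independent of $\sigma$.

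If $x$ appears in the labeled sample, $B_\sigma$ copies its label. Otherwise it finds the level whose mass is nearest to $\hat q_x$ and predicts the majority label of that level. A renamed copy of $S$ determines these majorities.

An ordinary symbol is absent from the labeled sample with probability at least $1/2$. On that event, $A$ is correct with probability at most $1/2$. Independently, $B_\sigma$ finds the right level with probability at least $1/2$, by Chebyshev's inequality. With the wrong level, it is correct with probability $1/2$. With the right level, it is correct with probability at least $1/2+c/\sqrt m$, because a sum of $m$ random signs has expected absolute value of order $\sqrt m$.

The average advantage is therefore at least $c\sqrt{J/n}-O(1/n)\gtrsim\rho^{1/4}$.

*Case $D\ge2$.* Put
$$T=\rho^{-1/(D+1)}\in[1,n^{2/3}],\qquad u=T/n,\qquad \Delta=\sqrt{u/n}\le u.$$
Let $E$ be a set of $D-2$ labels other than $1$ and $2$, containing $0$ only if $D=K+1$. Let $\Gamma$ be a large constant, chosen below. Form a grid of vectors $(q,(z_e)_{e\in E})$ as follows:

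- The coordinate $q$ ranges over $[3Du,4Du]$ with spacing $\Gamma\sqrt{u/N}$.
- Each $z_e$ ranges over $[0,u]$ with a spacing in $[\Gamma\Delta,2\Gamma\Delta]$, chosen to be an irrational multiple of the first spacing.

For some $c_\Gamma>0$, the grid has at least $c_\Gamma\sqrt{N/n}\,T^{(D-1)/2}\ge c_\Gamma n/T$ points. Assign distinct points to $m=\lfloor c'n/T\rfloor$ symbols, with $c'\le c_\Gamma$ small enough to respect the mass limits. For independent uniform signs $\sigma_x$, set
$$p_{xe}=z_e\quad(e\in E),\qquad p_{x1},\,p_{x2}=\frac{q-\sum_ez_e}{2}\pm\frac{\sigma_x\Delta}{4}.$$
Both $p_{x1}$ and $p_{x2}$ are at least $2u$. The best label is therefore $1$ or $2$, and every other prediction costs at least $\Delta/2$.

Flipping one sign leaves the unlabeled distribution unchanged. It changes $S$ by a $\chi^2$ divergence of at most $\Delta^2/(4\lambda u)=1/(4\lambda n)$. The KL divergence between the two laws of the data is thus at most $1/(4\lambda)$. The two error probabilities of any test sum to at least $\frac12e^{-\rm KL}$ (the Bretagnolle–Huber inequality; see Tsybakov 2009). So $A$ misses the best label at each ordinary symbol with average probability at least $c_0=\frac14e^{-1/(4\lambda)}$. Its average excess over the Bayes error is at least $c_0m\Delta/2$.

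The learner $B_\sigma$ estimates $q$ by $\hat q_x$, and each known mass $p_{xy}$ by $\lambda$ times its labeled frequency. It estimates $p_{x0}$ by subtraction. It rounds its estimate of $(q,(z_e))$ to the grid and predicts the best label of the symbol assigned to that point, or $1$ if there is none.

The estimate of $q$ has variance $O(u/N)$, and the others have variance $O(u/n)$. Rounding therefore fails with probability $O(\Gamma^{-2})$, and a failure costs at most $\Delta/2$. Choose $\Gamma$ so that this probability is at most $c_0/2$. The average advantage is then at least
$$c_0m\Delta/4-O(1/n)\gtrsim T^{-1/2}=\rho^{1/(2D+2)}.$$

Finally, a renamed copy of $S$ determines $B_\sigma$. The known masses of a symbol reveal its sign, and they reveal its grid point directly if $0\notin E$. If $0\in E$, they reveal $q-z_0$, which determines both $q$ and $z_0$ because the spacings have an irrational ratio. ∎

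**Proof of Theorem 2(i).** We use the parameters of Learner 2. We may assume that $\delta$ is below a small constant, and we have $n\ge\delta^{-(3K+13)}$. Give the competitor Poisson samples of mean sizes $(1+4\gamma)n'$ and $(1+4\gamma)N'$. By Chebyshev's inequality, the conversions between fixed and Poisson sample sizes fail with probability $O(1/(\gamma^2n))=O(\delta)$ for both learners.

We compare both learners with the loss of the best labeling of the pools,
$$\Phi=\sum_{\text{pools}}\ \min_y\sum_{x\in\text{pool}}\ell_x(y).$$

*Step 1: Learner 2 has expected loss at most $\mathbb E\Phi+O(\delta\nu)$.* Each $\hat a_y(O_x)$ is unbiased for $a_{xy}$ and has variance $O(t_x)$. If $t_x\ge\delta^{-2}$, its maximizer has expected loss $O(\sqrt{t_x})=O(\delta t_x)$. If $t_x<\delta^{-2}$, Markov's inequality shows that $x$ fails to be small with probability at most $2\delta$. Symbols that are not small thus contribute $O(\delta\nu)$.

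The number of pools is at most a deterministic $J$ with
$$J\lesssim\delta^{-3K}\big(\delta^{-5}+\delta^{-2}\log(e+M\delta^{-3})\big)\lesssim\delta^{-3K-5}\log(eN/n).$$
Given $O$, the holdout score of a pool, divided by $\gamma$, is unbiased for $\sum_{x\in\text{pool}}a_{xy}$. Its variance is $O(\sum_{x\in\text{pool}}t_x/\gamma)$. By Cauchy–Schwarz, the expected loss on the pools exceeds $\Phi$ by $O(\sqrt{J\nu/\gamma})=O(\delta\nu)$.

*Step 2: construction of $Q'$.* Let $m_x=Mt_x$ be the mean unlabeled count. For an offset $\omega\in[0,1)$, define the grid
$$g_i=\delta^{-5}e^{\delta(i+\omega)},\qquad i\ge0.$$
Call $x$ *borderline* if $|\log(m_x/g_i)|\le10\delta^2$ for some $i$. Averaging over $\omega$ shows that some offset gives the borderline symbols total $q$-mass at most $20\delta$. Fix this offset. Put ${\rm up}(m)=m$ for $m\le g_0$, and otherwise let ${\rm up}(m)$ be the least grid point that is at least $m$.

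The symbols with $p_{x0}\ge(1-\lambda)q_x/2$ carry unknown mass at least $(1-\lambda)/2\ge2\delta$. Add them one at a time to a set $X_0$ until its unknown mass reaches $2\delta$. All but the last have total $q$-mass $O(\delta)$. The last has either $t_x>\delta^{-4}$ or $q_x\le\delta^{-4}/\nu\lesssim\delta$.

For each $x\notin X_0$, add unknown mass until $m_x$ becomes ${\rm up}(m_x)$. The total addition is at most $e^\delta-1\le2\delta$. Remove the same amount of unknown mass from $X_0$. This defines $Q'$ and $P'=P_{S,Q'}$. The errors of any fixed classifier on $P$ and $P'$ differ by at most $2\delta$.

Call $x$ *regular* if $t_x\le\delta^{-4}$, $x\notin X_0$, and $x$ is not borderline. The other symbols with $t_x\le\delta^{-4}$ have total $q$-mass $O(\delta)$. A symbol with $t_x>\delta^{-4}$ is small with probability $O(\delta)$, by Chebyshev's inequality. Hence
$$\sum_{x\text{ not regular}}t_x\Pr(x\text{ is small})\lesssim\delta\nu.\tag{6}$$

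*Step 3: simulating the counts under $P'$.* Let $O_x'$ be the competitor's count vector under $P'$. Define a Markov kernel $\Pi$ on values of $Z_x$, the same for all $x$. It keeps the labeled counts. It keeps the rounded unlabeled count $\hat s$ if $\hat s\le g_0$, and otherwise replaces it by a ${\rm Poi}((1+4\gamma){\rm up}(\hat s))$ draw.

For regular $x$, the law of the output is within $O(\delta)$ of the law of $O_x'$ in total variation. The coordinates are independent, so we check them separately.

- The labeled coordinates contribute at most $4\gamma t_x\le4\delta^2$.
- Suppose $m_x<g_0e^{-10\delta^2}$. By Chebyshev's inequality, $O_{x0}\le g_0$ except with probability $O(\delta)$, and such a count is kept unchanged. The distance between ${\rm Poi}(m_x)$ and ${\rm Poi}((1+4\gamma)m_x)$ is at most $4\gamma m_x\le8\delta$.
- Suppose $m_x>g_0e^{10\delta^2}$. Then $|O_{x0}-m_x|\le\delta^2m_x$ except with probability at most $\delta$. On this event $|\log(\hat s/m_x)|\le3\delta^2$. Since $x$ is not borderline, $\hat s>g_0$ and ${\rm up}(\hat s)={\rm up}(m_x)$, so the new draw has the required law.

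We can therefore couple $O_x$, a draw $\tilde O_x\sim\Pi(Z_x,\cdot)$, and $O_x'$, independently across $x$, so that
$$\varepsilon_x=\Pr(\tilde O_x\ne O_x'\mid O_x)$$
has mean $O(\delta)$ for every regular $x$.

*Step 4: a symmetric learner cannot separate a pool.* Let $B$ be any symmetric learner trained on $O'$, and condition on $O$. The vectors $O_x'$ remain independent, and the law of each is within $\varepsilon_x$ of $\Pi(Z_x,\cdot)$.

In each pool, choose $x^*$ with the smallest $\varepsilon_x$. For any other $x$ in the pool, swapping $O_x'$ and $O_{x^*}'$ changes the joint law by at most $2(\varepsilon_x+\varepsilon_{x^*})\le4\varepsilon_x$. By symmetry, the predictions $B(x)$ and $B(x^*)$ have laws within $4\varepsilon_x$ of each other. It follows that
$$\mathbb E\sum_x\ell_x(B(x))\ge\mathbb E\Phi-4\sum_xt_x\,\mathbb E\big[\varepsilon_x\mathbf 1\{x\text{ is small}\}\big]\ge\mathbb E\Phi-O(\delta\nu),$$
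where the last step uses Step 3 and (6).

Together with Steps 1 and 2, this gives $R(B,P')\ge R(\text{Learner 2},P)-O(\delta)$. The choice of $Q'$ did not depend on $B$, which proves the displayed claim in (i). The bound on $V^{\rm wc}$ follows from
$$R^*(P_{S,Q'})\le\inf_{B\text{ symmetric}}\sup_QR(B,P_{S,Q}).\qquad∎$$

**Proof of Theorem 2(ii).** Put $\Delta=\min\{\lambda/2,\,2\lambda-1\}>0$. Choose an integer $\Gamma\ge8$ so large that $\theta=8/(\Delta\Gamma)$ satisfies $\theta\le1/2$ and $8\alpha\theta\log\Gamma\le1/2$. Let
$$J=\Big\lfloor\frac{\log N}{4\log\Gamma}\Big\rfloor.$$
For large $n_0$ we have $J\ge\log N/(8\log\Gamma)$, and hence $n\theta/J\le1/2$.

Define $S$ as follows. Level $j\in[J]$ has $\Gamma^{2j}$ symbols, each of mass $s_j=\theta/(J\Gamma^{2j})$. They share a label $\sigma_j$, drawn uniformly from $\{1,2\}$ and independently across levels. One further symbol has mass $1-\theta$ and label $1$.

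*With the source.* Let $B_\sigma$ predict $\sigma_j$ if the unlabeled frequency lies in $[s_j/\Gamma,\Gamma s_j)$, and $1$ if it lies in none of these disjoint intervals. This learner is symmetric.

Fix any $Q$. Every symbol has $Nq_x\ge Ns_J/2\ge\theta\sqrt N/(2J)$. Its frequency is therefore strictly within a factor $2$ of $q_x$ with probability $1-o(1)$, uniformly in $Q$ as $N\to\infty$. On this event the large symbol is classified correctly, and so is any level-$j$ symbol with $q_x\le\Gamma s_j/2$. The remaining symbols have total $S$-mass at most $\sum_x2q_x/\Gamma=2/\Gamma$. Thus
$$\sup_QR(B_\sigma,P_{S,Q})\le1-\lambda+2/\Gamma+o(1).$$

*Without the source.* Take $Q$ to be the marginal of $S$, which does not depend on $\sigma$. Since $\lambda>1/2$, every prediction at every symbol is correct with conditional probability at most $\lambda$.

Each level is absent from the labeled sample with probability at least $1-n\theta/J\ge1/2$. On that event its label is independent of the data. Any learner $A$ is then correct on that level with average probability at most $\max\{\lambda/2,1-\lambda\}=\lambda-\Delta$. For some $\sigma$, it follows that
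$$R(A,P_{S,Q})\ge1-\lambda+\theta\Delta/2=1-\lambda+4/\Gamma.$$
Subtracting the two bounds gives $V^{\rm wc}(n,N)\ge1/\Gamma$ for large $n_0$. ∎
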